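\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{claim}[thm]{Claim}
\newtheorem{conj}[thm]{Conjecture}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\F}{\mathcal F}

\begin{document}

\title{All or Nothing Caching Games with Few Doors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Multiple Caching Game $d$ treasures are hidden behind $n$ doors, possibly several behind the same door, and all of them must be found by queries of at most $k$ doors, without ever making an unsuccessful query.
P\'alv\"olgyi proved that the value of the game is $k^d/\binom{n+d-1}d$ for large enough $n$.
We prove that this formula holds exactly when $n\ge d(k-1)+1$, as conjectured by J\'anosik, Mikl\'os, Simon and Z\'olomy.
The same threshold is valid for Alpern's Caching Game with integer $k$.
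We also go below the threshold: we determine the value of the Multiple Caching Game for $k=2$ and all $n$ and $d$, and for $n=d(k-1)$ and all $d,k\ge2$.
For every fixed integer $k\ge 2$ and $d\ge 2n$, we show that it is smaller than the value of Alpern's Caching Game by a factor exponential in $n$.
Finally, we extend the formula and its exact threshold to the game in which $e$ unsuccessful queries are allowed.
\end{abstract}

\section{Introduction}\label{sec:intro}

We study the following game of P\'alv\"olgyi \cite{P}.
First {\em hider} (he) places $d$ treasures behind $n$ doors.
Then {\em searcher} (she) makes guesses, each of which is a set of at most $k$ doors.
If some guessed door hides a treasure, hider names one such door of his choice, and one treasure is removed from behind it.
Otherwise the guess is {\em unsuccessful} and she loses.
She wins when all $d$ treasures have been found.
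In the {\em Multiple Caching Game} a door may hide any number of treasures, and in the {\em Single Caching Game} at most one.
Her probabilities of winning under optimal play are denoted by $v_M(n,d,k)$ and $v_1(n,d,k)$, respectively.
Unless stated otherwise, $n\ge k\ge1$ and $d\ge1$ are integers.

The main result of \cite{P} is that $v_M(n,d,k)=k^d/\binom{n+d-1}d$ if $n$ is large enough compared to $d$ and $k$.
We find the exact range of this formula, which confirms a conjecture of J\'anosik, Mikl\'os, Simon and Z\'olomy \cite{JMSZ}.

\begin{thm}\label{thm:m}
We have $v_M(n,d,k)=\frac{k^d}{\binom{n+d-1}d}$ if and only if $n\ge d(k-1)+1$.
\end{thm}

The necessity of the condition was observed in \cite{JMSZ}; its sufficiency is new.
Below the threshold hider also has to choose his answers carefully.
For $k=2$ we solve the game completely.

\begin{thm}\label{thm:two}
Let $n\ge2$ and write $d=q(n-1)+r$, where $0\le r<n-1$. Then
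\[
v_M(n,d,2)=v_1(n+d-1,d,2)=\frac{(q+1)^{n-1-r}(q+2)^r}{\binom{n+d-1}d}.
\]
In particular, $v_M(n,d,2)\to\frac{(n-1)!}{(n-1)^{n-1}}$ as $d\to\infty$.
\end{thm}

For general $k$ we estimate the cost of the missing doors, and find it exactly when one door is missing.

\begin{thm}\label{thm:below}
Let $k\ge2$ and suppose that $b=d(k-1)+1-n$ is positive. Then
\[
v_M(n,d,k)\le\Bigl(1-\frac1{2k}\Bigr)^{\lceil b/(k-1)\rceil}\frac{k^d}{\binom{n+d-1}d},
\]
and if $b\le d/2$, then
\[
v_M(n,d,k)\ge\Bigl(1-\frac1{2k}\Bigr)^{b}\frac{k^d}{\binom{n+d-1}d}.
\]
In particular, $v_M(d(k-1),d,k)=k^{d-1}(k-\frac12)/\binom{dk-1}d$ for all $d,k\ge2$.
\end{thm}

It was asked in \cite{P} what happens if searcher may make $e$ unsuccessful guesses, and loses only at the next one.
We write $v_M^e(n,d,k)$ for the value of this version of the Multiple Caching Game, so $v_M^0=v_M$.

\begin{thm}\label{thm:e}
For every integer $e\ge0$, we have $v_M^e(n,d,k)=\frac{\binom{d+e}dk^d}{\binom{n+d-1}d}$ if and only if $n+d-1\ge(d+e)k$.
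\end{thm}

The upper bounds in Theorems \ref{thm:m} and \ref{thm:e} come from the next lemma.
For $e=0$ its first part is due to P\'alv\"olgyi \cite{P} and the other two are from \cite{JMSZ}, and their arguments carry over to every $e$.
A game with no treasures has value $1$.

\begin{lem}\label{lem:upper}
Let $f(d)=\binom{d+e}dk^d/\binom{n+d-1}d$. Then
\begin{itemize}
\item[(i)] $v_M^e(n,d,k)\le f(d)$;
\item[(ii)] $v_M^e(n,d,k)\le v_M^e(n,d-1,k)$;
\item[(iii)] $v_M^e(n,d,k)<f(d)$ if $n+d-1<(d+e)k$.
\end{itemize}
\end{lem}
\begin{proof}
(i) Let hider choose uniformly among the $\binom{n+d-1}d$ allocations.
A deterministic strategy of searcher has at most $\binom{d-1+j}jk^d$ winning sequences of answers with exactly $j$ unsuccessful guesses, and each of them determines the allocation.
The sum of these numbers over $0\le j\le e$ is $\binom{d+e}dk^d$.

(ii) Facing $d-1$ treasures, searcher imagines one more behind door $1$ and follows an optimal strategy for $d$ treasures.
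The first time it calls for a guess containing door $1$, she skips the guess and pretends that the answer was door $1$.
The imagined play is a legal play with $d$ treasures, and if she wins it, she wins the real one.

(iii) This follows from (i) and (ii), as $f(d)/f(d-1)=(d+e)k/(n+d-1)$.
\end{proof}

All our lower bounds for the Multiple Caching Game use one device.
Searcher labels the doors with cards from a shuffled deck of $n+d-1$ cards, and replaces the card of a door when it yields a treasure.
We show that, whatever hider does, the cards behave like the doors of a Single Caching Game with a uniformly random allocation.

The Multiple Caching Game was introduced in order to study {\em Alpern's Caching Game} \cite{Alpern}.
There hider buries $d$ treasures at positive depths in $n$ holes, so that the depths of the lowest treasures in the holes add up to at most $1$.
Searcher digs adaptively, and must reach all treasures within a total depth of $k$, which can be any positive real number.
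We use two known facts about the value $v_A(n,d,k)$ of this game, due to P\'alv\"olgyi \cite[Observation 4]{P} and Cs\'oka \cite[Theorem 2.37]{Csoka}, respectively:
\begin{equation}\label{eq:known}
v_M(n,d,k)\le v_A(n,d,k)\ \text{ for integer }k,\qquad
v_A(n,d,k)\le\frac{k^d}{\binom{n+d-1}d}\ \text{ for real }k>0.
\end{equation}

\begin{thm}\label{thm:a}
For integer $k$, we have $v_A(n,d,k)=\frac{k^d}{\binom{n+d-1}d}$ if and only if $n\ge d(k-1)+1$.
\end{thm}
\begin{proof}
Sufficiency follows from Theorem \ref{thm:m} and \eqref{eq:known}.
Suppose that $n\le d(k-1)$, so $d\ge2$.
Hider can take a strategy for $d-1$ treasures, multiply all depths by $1-\varepsilon$, lower the treasures of the first hole by $\varepsilon$, and add a treasure to that hole at depth $\varepsilon$.
This shows that $v_A(n,d,k)\le v_A(n,d-1,\frac k{1-\varepsilon})$.
Applying \eqref{eq:known} and letting $\varepsilon\to0$, we obtain $v_A(n,d,k)\le k^{d-1}/\binom{n+d-2}{d-1}<k^d/\binom{n+d-1}d$.
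\end{proof}

P\'alv\"olgyi \cite{P} also asked whether the two games always have the same value.
They do not, for any integer $k\ge2$.

\begin{thm}\label{thm:gap}
If $k\ge2$ is an integer and $d\ge\frac{2(n-1)}{2k-3}$, then
\[
v_M(n,d,k)\le3n\Bigl(1-\frac1{(k-1)^2(2k-1)^2}\Bigr)^{n-1}v_A(n,d,k).
\]
\end{thm}

\begin{remark}
The bound in Lemma \ref{lem:upper}(i) does not depend on how the answers are chosen.
Hence for $n\ge d(k-1)+1$ the value stays the same if the answers are picked at random, or by a helper of searcher.
For smaller $n$ these variants can have different values \cite{JMSZ}.
\end{remark}

Section \ref{sec:s} introduces the cards through two examples and solves the Single Caching Game for $k=2$.
Theorems \ref{thm:m} and \ref{thm:e} are proved in Section \ref{sec:m}.
Section \ref{sec:small} deals with $n$ below the threshold, and contains the proofs of Theorems \ref{thm:two}, \ref{thm:below} and \ref{thm:gap}.
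Some open problems are collected in Section \ref{sec:remarks}.
Before these, we recall what was known.

\subsection{History of the threshold}\label{sec:history}

Small cases of Alpern's Caching Game were solved in \cite{Alpern,CsL}.
Cs\'oka \cite{Csoka} showed that his upper bound in \eqref{eq:known} is attained for $d=2$, integer $k$ and $n\ge2k-1$, and conjectured that it is attained for all $d$ if $k$ is an integer and $n\ge dk$.
P\'alv\"olgyi \cite{P} proved this for large $n$, and conjectured that $n\ge dk-1$ is enough in both games.
The closest work to ours is that of J\'anosik, Mikl\'os, Simon and Z\'olomy, who strengthened the conjecture once more.

\begin{conj}[{\cite[Conjecture 1.5]{JMSZ}}]\label{conj}
If $n$, $d$, $k$ are integers and $n\ge d(k-1)+1$, then $v_M(n,d,k)=v_A(n,d,k)=k^d/\binom{n+d-1}d$.
\end{conj}

They proved it for $d\le3$, and checked it for $(n,d,k)=(5,4,2)$, $(9,4,3)$, $(13,4,4)$ and $(6,5,2)$.
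Below the threshold they computed $v_M(3,3,2)=\frac35$, which corrects the value $\frac23$ stated in \cite{P}, and they showed that for fixed $n$ and $k\ge2$ the value does not tend to $0$ as $d\to\infty$.
Theorems \ref{thm:m} and \ref{thm:a} prove Conjecture \ref{conj}, and with it the two earlier conjectures above.
Cs\'oka also made a conjecture for non-integer $k$, which we do not address.

Some of our ingredients have precedents.
Cs\'oka \cite[Theorem 2.19]{Csoka} treats the part of a hole below a found treasure as a new hole, which is what replacing a card amounts to.
The strategy we give for Theorem \ref{thm:m} never returns to a door that was guessed but not named, a property singled out in \cite{JMSZ}.
The probabilistic fact behind Lemma \ref{lem:deal} is a simple case of the predictable sampling theorem for exchangeable sequences (see Kallenberg \cite{K}); we prove what we need directly.

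\section{Warm-up and Single Caching Game}\label{sec:s}

From now on we write $N=n+d-1$.
Observe that $\binom Nd$ is both the number of allocations in the Multiple Caching Game with $n$ doors and the number of allocations in the Single Caching Game with $N$ doors.
Moreover, $n\ge d(k-1)+1$ is equivalent to $N\ge dk$.
Under this condition the Single Caching Game with $N$ doors has value $k^d/\binom Nd$, attained by guessing $d$ disjoint random $k$-sets \cite{P}.
We would like to imitate this strategy, although only $n$ doors are available.

Take first $n=3$ and $d=k=2$.
Searcher shuffles two red and two black cards and puts one card on each door.
One color, say red, appears twice, and she guesses the two red doors.
If she finds a treasure, she replaces the card on its door by the fourth card, which is black, and guesses the two black doors.
Two treasures behind the same door are found if this door was red at the start.
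Two treasures behind different doors are found if one of these doors was black at the start.
Both events have probability $\frac23=2^2/\binom42$.

For $n=4$, $d=3$ and $k=2$ she can do the same with three pairs of cards.
The four cards on the doors contain one complete pair with probability $\frac45$, and two complete pairs with probability $\frac15$.
These two cases give the two branches of the optimal strategy found for these parameters in \cite{JMSZ}.

We now solve the Single Caching Game for $k=2$, as a model for the proof of Theorem \ref{thm:two}.
For $s\le N$, let $T(N,s)$ be the largest product of $s$ positive integers with sum at most $N$.
It is attained when the sum is $N$ and the factors differ by at most one.
So the numerator in Theorem \ref{thm:two} is $T(N,n-1)$.

\begin{claim}\label{claim:single}
If $s=N-d\ge1$, then $v_1(N,d,2)=T(N,s)/\binom Nd$.
\end{claim}
\begin{proof}
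We delete a door from the game once its treasure is found.
Searcher randomly splits the $N$ doors into $s$ groups whose sizes differ by at most one.
While a treasure remains, more than $s$ doors remain, so she can guess two doors from the same group.
She wins if each group contains exactly one of the $s$ empty doors, which has probability $T(N,s)/\binom Nd$.

For the upper bound, hider chooses the allocation uniformly, and keeps a positive integer {\em level} $\ell_i$ for each door $i$, initially $1$.
If searcher guesses $\{i,j\}$ and both doors hide a treasure, he answers $i$ with probability $\frac{\ell_j}{\ell_i+\ell_j}$ and $j$ with probability $\frac{\ell_i}{\ell_i+\ell_j}$.
After every successful guess $\{i,j\}$, even if the answer was forced, the door that was not named gets level $\ell_i+\ell_j$.
A guess of a single door does not change the levels of the other doors.
Thus the sum of the levels never increases.

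For an allocation $\mu$, let $w_\ell(\mu)$ be the product of the levels of the empty doors.
Suppose that the guess is $\{i,j\}$ and $\mu$ has a treasure behind door $i$.
Let $\mu'$ and $\ell'$ be the allocation and the levels after the answer $i$. Then
\begin{equation}\label{eq:level}
w_\ell(\mu)\Pr(\text{the answer is }i\mid\mu)=\frac{\ell_j}{\ell_i+\ell_j}\,w_{\ell'}(\mu').
\end{equation}
Indeed, if door $j$ is empty, then the probability is $1$, and the factor of $j$ in the weight changes from $\ell_j$ to $\ell_i+\ell_j$.
Otherwise the probability is $\frac{\ell_j}{\ell_i+\ell_j}$ and the two weights are equal.

We prove the following by induction on $t$.
In a game with $s+t$ doors and $t$ treasures, started from levels $\ell$ with sum at most $N$, every deterministic strategy of searcher satisfies
\begin{equation}\label{eq:ind}
\sum_\mu w_\ell(\mu)\Pr(\text{searcher wins}\mid\mu)\le T(N,s).
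\end{equation}
For $t=0$ the left-hand side is the product of the $s$ levels.
For $t>0$, suppose that her first guess is $\{i,j\}$, and split the sum according to the answer.
By \eqref{eq:level} and induction, the answer $i$ contributes at most $\frac{\ell_j}{\ell_i+\ell_j}T(N,s)$, and the answer $j$ at most $\frac{\ell_i}{\ell_i+\ell_j}T(N,s)$.
If she guesses a single door, there is only one answer, $w_\ell(\mu)=w_{\ell'}(\mu')$, and induction applies directly.
This proves \eqref{eq:ind}.
For $t=d$ and all levels equal to $1$, it gives the required bound.
\end{proof}

\section{Multiple Caching Game}\label{sec:m}

In a {\em card strategy} searcher shuffles a deck of $N$ distinct cards uniformly at random, and deals one card to each of the $n$ doors.
After finding each of the first $d-1$ treasures, she discards the card on the door that was named and deals the next card to this door.
Her guesses may depend on the cards dealt so far, on the answers and on coin flips independent of the shuffle, but not on the order of the undealt cards.
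Note that
\begin{equation}\label{eq:undealt}
\text{when $t<d$ treasures have been found, exactly $d-1-t$ cards are undealt.}
\end{equation}

To analyze such a strategy we use a different way of dealing, the {\em two-pile deal}.
The shuffled deck is cut into a first pile of $d$ cards and a second pile of $n-1$ cards.
Whenever a door is to get a card, a dealer who sees the treasures gives it the top card of the first pile if the door currently hides a treasure, and the top card of the second pile otherwise.
Let $S$ be the set of cards in the first pile after the cut.
It is a uniformly random $d$-element subset of the deck, and until the game ends
\begin{equation}\label{eq:S}
\text{a door hides a treasure if and only if its card belongs to $S$.}
\end{equation}

\begin{lem}\label{lem:deal}
Fix a card strategy and a strategy of hider.
In the two-pile deal no card is ever requested from an exhausted pile, and the play has the same distribution as with the ordinary deal.
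\end{lem}
\begin{proof}
A door gets a new card only after losing a treasure.
So a door that starts with $\mu_i$ treasures requests at most $\mu_i$ cards from the first pile, which makes at most $d$ requests in total.
A door that requests a card from the second pile is empty, and never requests another card.
Cards are dealt only while some door is not empty, so there are at most $n-1$ such requests.

Now fix all random choices of both players except for the shuffle.
The cards dealt so far determine the play up to the next deal.
In particular, they determine whether another card will be dealt, to which door, and whether this door is empty at that time.
Thus, with either way of dealing, they determine a position of the shuffled deck, not used before, from which the next card is taken.
Hence for any sequence $c_1,\dots,c_m$ of distinct cards that can begin the deal, the event that it does so prescribes the cards in $m$ distinct positions of the deck.
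Its probability is $(N-m)!/N!$ in both cases.
So the sequence of dealt cards, and with it the play, has the same distribution.
\end{proof}

Searcher cannot carry out the two-pile deal, but by Lemma \ref{lem:deal} we may always use it to compute her probability of winning.
By {\em guessing a set of cards} we mean guessing the doors on which they lie.

\begin{proof}[Proof of Theorem \ref{thm:m}]
By Lemma \ref{lem:upper}, we only need to give a strategy for searcher when $N\ge dk$.
Let her deck consist of $d$ {\em suits} of $k$ cards each, and $N-dk$ further cards.
In each round she guesses the first suit that she has not guessed yet and all of whose cards have been dealt.

Such a suit always exists.
When $t<d$ treasures have been found, $d-t$ suits have not been guessed, while by \eqref{eq:undealt} only $d-1-t$ cards are undealt.
Moreover, a card can be discarded only when its own suit is guessed, so the $k$ cards of the chosen suit are all lying on doors.

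If $S$ contains a card of every suit, then by \eqref{eq:S} all $d$ guesses are successful, however hider answers.
This event has probability $k^d/\binom Nd$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:e}]
Again by Lemma \ref{lem:upper}, it is enough to give a strategy when $N\ge(d+e)k$.
Searcher follows the same rule with $d+e$ suits of $k$ cards each.
After $t<d$ successful and at most $e$ unsuccessful guesses, at least $d-t$ suits have not been guessed.
By \eqref{eq:undealt} one of them has been dealt completely, so she can continue.

Suppose that the cards of $S$ belong to $d$ different suits.
By \eqref{eq:S}, only guesses of the other $e$ suits can be unsuccessful, so she wins.
This event has probability $\binom{d+e}dk^d/\binom Nd$.
\end{proof}

\section{Small \texorpdfstring{$n$}{n}}\label{sec:small}

For $k=2$, both strategies in Claim \ref{claim:single} can be transferred to the Multiple Caching Game.

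\begin{proof}[Proof of Theorem \ref{thm:two}]
Put $s=n-1$.
In view of Claim \ref{claim:single}, we have to show that $v_M(n,d,2)=T(N,s)/\binom Nd$.

Searcher uses a deck divided into $s$ suits whose sizes differ by at most one.
There are always $s+1$ cards on the doors, so she can guess two cards of the same suit in every round.
Suppose that each suit contains exactly one of the $s$ cards outside $S$.
Then every guess contains a card of $S$, and she wins by \eqref{eq:S}.
This event has probability $T(N,s)/\binom Nd$.

Hider chooses the allocation uniformly, and answers according to levels as in the proof of Claim \ref{claim:single}.
The only change is that the named door stays in the game and gets level $1$, also after a guess of a single door.
As before, $w_\ell(\mu)$ is the product of the levels of the empty doors.
The named door does not affect $w_\ell(\mu)$, because it is not empty in $\mu$, and it does not affect $w_{\ell'}(\mu')$, because its new level is $1$.
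So \eqref{eq:level} remains true, and so does $w_\ell(\mu)=w_{\ell'}(\mu')$ for a guess of a single door.
In each round the sum of the levels grows by at most $1$, and afterwards some level equals $1$.

We claim that \eqref{eq:ind} holds for the game with $n$ doors and $t$ treasures, whenever some level equals $1$ and the sum of the levels is at most $N+1-t$.
For $t=0$ the left-hand side is the product of all $n$ levels.
Omitting a level $1$, this is a product of $s$ positive integers with sum at most $N$, as required.
The two conditions on the levels are preserved in each round, so the induction step is the same as before.
At the start $t=d$ and the levels add up to $n=N+1-d$, so searcher wins with probability at most $T(N,s)/\binom Nd$.

Finally, for fixed $s$ and $N\to\infty$ we have $T(N,s)\sim(N/s)^s$ and $\binom Nd=\binom Ns\sim N^s/s!$, which gives the limit.
\end{proof}

For example, for $n=3$, $k=2$ and $d=1,2,\dots,6$ the values are $\frac23,\frac23,\frac35,\frac35,\frac47,\frac47$.

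We turn to general $k\ge2$, and write $\rho=1-\frac1{2k}$.
With few doors searcher has to return to doors that were guessed but not named.
If such a door yields a treasure, then hider had a choice earlier, and might have answered differently.
The next lemma measures this effect.

\begin{lem}\label{lem:return}
Let $k\ge2$ and $m=\lfloor\frac{n-1}{k-1}\rfloor$. For every $d$ we have $v_M(n,d,k)\le\rho^{d-m}k^d/\binom Nd$.
\end{lem}
\begin{proof}
Hider chooses the allocation uniformly, and always answers uniformly at random among the guessed doors that hide a treasure.
Fix a deterministic strategy of searcher.
Call $x=(x_1,\dots,x_t)$ a {\em history} if each $x_i$ belongs to the guess $Q_i$ that she makes after the answers $x_1,\dots,x_{i-1}$.
A history $x$ of length $d$ determines an allocation $\mu(x)$.
Her probability of winning is $\sum_x\Pr(x\mid\mu(x))/\binom Nd$, where $x$ runs over the histories of length $d$.

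To each history we assign a family $\F$ of $(k-1)$-element sets of doors and an integer $h$.
For the empty history $\F=\emptyset$ and $h=0$.
When a history is extended by an answer $y$ to a guess $Q$, we do the following, in this order.
\begin{itemize}
\item If $y$ lies in a member of $\F$, increase $h$ by $1$.
\item Delete from $\F$ all members that intersect $Q$.
\item If $|Q|=k$, add $Q\setminus\{y\}$ to $\F$.
\end{itemize}
The members of $\F$ are pairwise disjoint and avoid the last answer, so $|\F|\le m$.

Consider a history $x$ of length $d$.
Suppose that $h$ is increased in round $t$, because $x_t$ lies in the member $Q_u\setminus\{x_u\}$ added in round $u<t$.
Under the allocation $\mu(x)$, both $x_u$ and $x_t$ hide a treasure in round $u$, so hider answers $x_u$ with probability at most $\frac12$.
This member is deleted in round $t$, so different increases correspond to different rounds $u$.
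Therefore $\Pr(x\mid\mu(x))\le2^{-h}$.

Give each history the weight $2^{-h}\rho^{|\F|}$.
Take a history shorter than $d$, and suppose that the next guess $Q$ intersects $j$ members of $\F$.
Then at least $j$ of the possible answers increase $h$.
So the total weight of the one-step extensions, divided by the weight of the history, is at most
\[
\Bigl(k-\frac j2\Bigr)\rho^{1-j}\ \text{ if }|Q|=k,\qquad
\Bigl(k-1-\frac j2\Bigr)\rho^{-j}\ \text{ if }|Q|<k.
\]
By Bernoulli's inequality, $k-\frac i2\le k\rho^i$ for every integer $i\ge0$.
Using this with $i=j$ and $i=j+1$, we see that both expressions are at most $k\rho$.
Hence the histories of length $d$ have total weight at most $(k\rho)^d$.
As $\rho^{|\F|}\ge\rho^m$, the sum of $2^{-h}$ over these histories is at most $\rho^{d-m}k^d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:below}]
The upper bound is Lemma \ref{lem:return}, because $d-m=\lceil b/(k-1)\rceil$.

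For the lower bound, note that $N=dk-b$.
So searcher can use a deck of $d-2b$ {\em short} suits of $k$ cards and $b$ {\em long} suits of $2k-1$ cards.
She plans one guess for each short suit and two for each long suit, as follows.
\begin{itemize}
\item A short suit can be guessed once all its cards have been dealt.
\item The first guess of a long suit is available once at least $2k-2$ of its cards have been dealt.
It is a uniformly random $k$-element subset $A$ of the set $B$ of the first $2k-2$ cards dealt from this suit.
\item The second guess of a long suit is available once the first has been made and all its cards have been dealt.
It consists of the $k-1$ cards of the suit outside $A$, and one of the $k-1$ undiscarded cards of $A$, chosen uniformly at random at that time.
\end{itemize}
In each round she makes the first available guess in some fixed order.
If no guess were available, every suit would have at least as many undealt cards as remaining guesses.
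This is impossible, since after $t<d$ successful rounds there are $d-t$ remaining guesses, and $d-1-t$ undealt cards by \eqref{eq:undealt}.

Fix a deterministic strategy of hider and both piles of the two-pile deal.
Suppose that $S$ has one card in each short suit and two cards in each long suit.
Then all guesses of short suits are successful.
Consider a long suit.
If $A$ contains exactly one card of $S$, both guesses of the suit are successful.
If $A$ contains two, then the first is successful, and the second is successful with probability $\frac1{k-1}$, whichever card was discarded.
Give the suit a {\em score}, which is $p=\frac k{2k-2}$ before its first guess, $1$ or $\frac1{k-1}$ between its guesses according to the two cases above, $1$ after two successful guesses, and $0$ after an unsuccessful one.

The second guess of the suit preserves its expected score by definition.
So does the first.
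Indeed, $B$ contains one or two cards of $S$.
If it contains one, the expected score after the guess is the probability that this card is in $A$, which is $p$.
If it contains two, the expected score is
\[
\frac{k(k-2)+\binom k2\frac1{k-1}}{\binom{2k-2}2}=\frac{k(k-\frac32)}{(k-1)(2k-3)}=p.
\]
A guess changes at most one score, so the product of the $b$ scores is a martingale.
It starts at $p^b$ and ends at $1$ or $0$, according to whether searcher wins.
Averaging over the piles, she wins with probability at least
\[
\frac{k^{d-2b}\binom{2k-1}2^b}{\binom Nd}\,p^b=\rho^b\frac{k^d}{\binom Nd}.
\]
If $n=d(k-1)$ and $d\ge2$, then $b=1$ and the two bounds coincide.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gap}]
Put $s=n-1$.
In Alpern's Caching Game searcher has the following standard non-adaptive strategy.
She picks $(y_1,\dots,y_n)$ uniformly from the simplex $y_i\ge0$, $\sum y_i=k$, and digs hole $i$ to depth $y_i$.
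Let $a_i$ be the depth of the lowest treasure in hole $i$, or $0$ if there is none.
She wins if $y_i\ge a_i$ for all $i$, and these points form a copy of the simplex scaled by $1-\frac1k\sum a_i$.
Thus
\begin{equation}\label{eq:simplex}
v_A(n,d,k)\ge\Bigl(1-\frac1k\Bigr)^s.
\end{equation}

Now let $z=\frac1{k\rho}=\frac2{2k-1}$ and $j=\lfloor\frac{sz}{1-z}\rfloor=\lfloor\frac{2s}{2k-3}\rfloor$, so $1\le j\le\min(d,2s)$.
We have $j\le(s+j+1)z\le j+1$, which means that $j$ is a mode of the binomial distribution with parameters $s+j$ and $z$.
Hence $\binom{s+j}jz^j(1-z)^s\ge\frac1{s+j+1}\ge\frac1{3n}$.
By Lemmas \ref{lem:upper}(ii) and \ref{lem:return},
\[
v_M(n,d,k)\le v_M(n,j,k)\le\frac{\rho^{-s/(k-1)}}{z^j\binom{s+j}j}\le3n\bigl((1-z)\rho^{-1/(k-1)}\bigr)^s.
\]
With $\delta=\frac1{(k-1)(2k-1)}$ we have $1-z=(1-\delta)(1-\frac1k)$ and $\rho^{-1/(k-1)}=(1+\frac1{2k-1})^{1/(k-1)}\le1+\delta$.
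So $v_M(n,d,k)\le3n(1-\delta^2)^s(1-\frac1k)^s$, and \eqref{eq:simplex} completes the proof.
\end{proof}

For $k=2$ the two games already differ with seven doors and large $d$.
By Theorem \ref{thm:two} we have $v_M(7,d,2)\to\frac{720}{6^6}$, while \eqref{eq:simplex} gives $v_A(7,d,2)\ge\frac1{64}=\frac{729}{6^6}$.

\section{Concluding remarks}\label{sec:remarks}

We have not determined $v_M(n,d,k)$ in general for $k\ge3$ and $n<d(k-1)$.
In this range the cards link the game to Tur\'an-type problems.
Let $H$ be a $k$-uniform hypergraph on the $N$ cards in which every $n$-element set contains an edge.
Searcher can guess an edge in every round, and she wins if the complement of $S$ contains no edge.
So $\binom Ndv_M(n,d,k)$ is at least the number of independent $(n-1)$-element sets of $H$.
For $k=2$, Zykov's theorem \cite{Z} says that this number is largest when $H$ is a union of $n-1$ disjoint cliques of almost equal size, and Theorem \ref{thm:two} shows that no other strategy does better.
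What is the right formula for $k=3$?

We have $v_M(n,d,k)=v_1(n+d-1,d,k)$ if $k=2$ or $n\ge d(k-1)+1$.
Does this equality hold for all parameters?
Is the uniform allocation, together with suitable answers, always optimal for hider?

What is $v_M^e(n,d,2)$ for $e\ge1$ below the threshold of Theorem \ref{thm:e}?

\end{document}
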